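\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\xref}{x_{\mathrm{ref}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Projection with a Learned Score: The Exact Trade-off Between Accuracy, Fidelity and Network Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

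\begin{document}
\maketitle

\begin{abstract}
Training-free editing uses a pre-trained score as a projection onto the data manifold. Yet the network is trained only on noisy data, and the reference to be projected is out of distribution. We determine what this costs. Suppose that every small ball centered on the data has mass at least $e^{-K}$, and that the learned denoiser is accurate except on an $e^{-aK}$ fraction of its training distribution. We want a data point at most $c$ times farther from the reference than the nearest one. For all $a,c>1$, in ambient dimension much larger than $K$, the worst-case number of network evaluations is $e^{\rho K}$ to leading exponential order, where $\rho$ is the least nonnegative number with
\[
(c^2+1)\sqrt{\rho}+(c^2-1)\sqrt{a-1}\;\ge\;2c .
\]
The lower bound is unconditional and covers all adaptive algorithms, including those that differentiate the network. The matching algorithm is Jacobian-free: it applies hard proximal guidance on one random time interval and screens its outputs with the denoising loss. In particular, polynomially many evaluations reach every factor above $((\sqrt a+1)/(\sqrt a-1))^{1/2}$ and none below it. Computing the manifold-constrained MAP essentially requires exhaustive search.
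\end{abstract}

\section{Introduction}

Editing and blind recovery with Rectified Flow (RF) models \citep{liu} rely on a geometric belief: a pre-trained score can carry any reference to a nearby point of the data manifold. \citet{sgpp} build Score-Guided Proximal Projection (SGPP) on this belief and analyze its local dynamics for the exact score. A network, however, is fitted only on noisy copies of the data, and an out-of-distribution (OOD) reference is not such a copy. Adding noise moves the reference to where the network is reliable, but it also lets distant data points compete with the nearest one. How well can a \emph{learned} score project, and at what cost? Two lines of theory approach this question.

\paragraph{Projection Guarantees:} The denoiser approximates the nearest-point map close to the manifold and can drive constrained optimization \citep{permenter,kharitenko,zhang}. These results use the exact score, or error bounds that hold at the points the algorithm visits. Training does not supply such bounds away from its own distribution.

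\paragraph{Guarantees for Learned Scores:} Sampling theory assumes accuracy only on the training distribution, and has both algorithms and query lower bounds in that model \citep{gupta,xun}. Its target is a typical sample. A projection has to find a particular, exponentially rare part of the data.

\medskip
We solve the projection problem under the second kind of assumption. Theorem~\ref{thm:main} gives the exact exponent of its query complexity. It has two halves.

\begin{itemize}
\item \textbf{A Limit on All Guidance:} Below the curve in the abstract, no algorithm succeeds. This includes SGPP, RF-Inversion \citep{rout}, backpropagation methods such as DPS \citep{dps}, and any search procedure built from them. For $c\ge\sqrt3$ the bound holds even for a reference inside the tubular neighborhood of a smooth manifold.
\item \textbf{An Optimal Jacobian-Free Projection:} Above the curve, one random interval of hard guidance, repeated and followed by a likelihood test, succeeds. The guarantee is global. It needs no smoothness or reach, and the number of evaluations does not depend on the ambient dimension.
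\end{itemize}

Accuracy is measured by the quantile error of \citet{gupta}. For $c\ge1+\sqrt2$ we show that the same curve is also exact for mean squared error.

\section{Preliminaries and Notation}

\textbf{Rectified Flow.} Let $p$ be a law on $\R^D$ with compact support $\M$. Let $X_t=(1-t)X_0+tZ$, with $X_0\sim p$ and $Z\sim\N(0,I)$ independent. For $\sigma=t/(1-t)$, the point $X_t/(1-t)$ has law $p_\sigma=p*\N(0,\sigma^2I)$. The denoiser is
\[
m(x,\sigma)=\E[X_0\mid X_0+\sigma Z=x]=x+\sigma^2\nabla\log p_\sigma(x).
\]
The denoiser, the score and the RF velocity determine one another pointwise. A \emph{query} is one evaluation of a learned denoiser $\hat m(x,\sigma)$.

\textbf{Reverse Process.} Put $\gamma=\sigma^{-2}$ and $\theta=\gamma x$, and write $m_\gamma(\theta)=m(\theta/\gamma,\gamma^{-1/2})$, and likewise $\hat m_\gamma$. In these coordinates the reverse SDE is
\begin{equation}\label{eq:sde}
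d\theta_\gamma=m_\gamma(\theta_\gamma)\,d\gamma+dW_\gamma,\qquad\theta_0=0 .
\end{equation}
We use two standard facts from stochastic localization \citep{eldan,montanari}. The solution has the law of $(\gamma X_0+W_\gamma)_{\gamma\ge0}$ with $X_0$ and $W$ independent. Also $d\,m_\gamma(\theta_\gamma)=\Sigma_\gamma\,dW_\gamma$ along \eqref{eq:sde}, where $\Sigma_\gamma$ is the posterior covariance of $X_0$.

\textbf{Conventions.} We translate and rescale so that
\[
\xref=0,\qquad d(\xref,\M)=1 .
\]
All lengths are thus relative to the distance from the reference to the data. Balls $B(u,h)$ are closed. We let $K\to\infty$ with $c,a,\rho,\delta,h,A$ fixed. The letter $C$ denotes constants that depend only on $c,a,\rho$, and in particular not on $h$. The symbols $o(\cdot)$, $\Omega(\cdot)$ and $K^{O(1)}$ may depend on all the fixed parameters. In the upper bound they are uniform in $D$, $p$ and $\hat m$.

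\section{Query Framework: Projection from a Learned Score}

\subsection{The Projection Problem}

A point $\hat x$ is a \emph{$(c,\delta)$-projection} if there is $u\in\M$ with $\|\hat x-u\|\le\delta$ and $\|u\|\le c$. Here $\delta$ measures realism and $c$ measures fidelity. An algorithm knows the reference, the length scale and the parameters. It sees $p$ only through queries.

\begin{assumption}[Data Complexity]\label{ass:data}
For every $u\in\M$, $p(B(u,h))\ge e^{-K}$. Moreover $\M\subseteq B(0,L)$, where $L=K^A$ and $A\ge1$.
\end{assumption}

The uniform law on $N$ points meets the mass condition with $K=\log N$. On a fixed $d$-dimensional manifold with density bounded below, $K$ grows like $d\log(1/h)$ as $h\to0$.

\begin{assumption}[Accuracy on the Training Distribution]\label{ass:score}
For every $\sigma>0$,
\[
\Pr_{x\sim p_\sigma}\big(\|\hat m(x,\sigma)-m(x,\sigma)\|>1/K\big)\le e^{-aK}.
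\]
\end{assumption}

We also consider the mean squared version of this assumption:
\begin{equation}\label{eq:mse}
\E_{x\sim p_\sigma}\|\hat m(x,\sigma)-m(x,\sigma)\|^2\le e^{-aK}\qquad\text{for every }\sigma>0 .
\end{equation}
Throughout, $c>1$, $a>1$, $\rho\ge0$, and
\[
\Phi(c,a,\rho)=(c^2+1)\sqrt\rho+(c^2-1)\sqrt{a-1}-2c .
\]

\subsection{The Algorithm and the Trade-off}

Project the outputs of $\hat m$ onto $B(0,L)$, which does not increase their error, and set $\hat m_0=0$ at $\gamma=0$. Let
\[
\Delta=(KL)^{-6},\qquad n=\lceil K/(h^2\Delta)\rceil,\qquad\Gamma=n\Delta .
\]
An Euler step from time $\gamma$ to $\gamma+\Delta$ is $\theta\leftarrow\theta+\Delta\hat m_\gamma(\theta)+\sqrt\Delta\,Z$, with fresh noise. One \emph{trial} proceeds as follows.

\begin{enumerate}
\item Choose a pair $1\le k\le l\le n$ uniformly at random.
\item Take Euler steps from $\theta=0$ at time $0$ up to time $k\Delta$.
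\item Multiply $\theta$ by $\sqrt{l/k}$ and set the time to $l\Delta$.
\item Take Euler steps up to time $\Gamma$ and return $\hat m_\Gamma(\theta)$.
\end{enumerate}

Step 3 contracts the noisy point $x=\theta/\gamma$ toward the reference. It is exactly hard proximal guidance (Section~\ref{sec:rf}).

\begin{proposition}[One Guided Interval]\label{prop:trial}
Suppose $\Phi(c,a,\rho)>0$. There are constants $c_0<c$ and $C_0$ such that the following holds for all sufficiently small $h$. Under Assumptions~\ref{ass:data} and~\ref{ass:score}, a trial returns a point within $C_0h$ of $\M\cap B(0,c_0)$ with probability at least $K^{-O(1)}e^{-\rho K}$.
\end{proposition}

When $\rho>0$, most trials may pass through regions where the network is arbitrary. Such a trial can return a false data point very close to the reference, so we cannot simply keep the closest output. We screen candidates by the denoising loss. With $n'=\lceil K/(h\Delta)\rceil$, define
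\begin{equation}\label{eq:elbo}
\mathcal E(x)=\frac\Delta2\sum_{j=0}^{n'-1}\E\big\|\hat m_{j\Delta}(j\Delta\,x+W_{j\Delta})-x\big\|^2 .
\end{equation}
This test uses the same unreliable network, but it is valid at every point.

\begin{proposition}[Certificate of Realism]\label{prop:cert}
In the setting of Proposition~\ref{prop:trial}, for all sufficiently small $h$ and every $x\in B(0,L)$,
\[
d(x,\M)\le C_0h\ \Longrightarrow\ \mathcal E(x)\le(1+Ch)K,\qquad
d(x,\M)>C\sqrt h\ \Longrightarrow\ \mathcal E(x)\ge(a-o(1))K .
\]
\end{proposition}

For the converse, we surround the reference with a sphere of data points and hide one point inside it.

\begin{proposition}[Hidden Nearest Point]\label{prop:lower}
Suppose $\Phi(c,a,\rho)<0$ and $D/K\to\infty$. For large $K$ there are a set $U$ on a sphere of constant radius $R>c$ about the origin, and a smooth $\hat m$ for each unit vector $x^*$, with the following properties.
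\begin{enumerate}
\item The uniform law on $U\cup\{x^*\}$ and $\hat m$ satisfy Assumptions~\ref{ass:data} and~\ref{ass:score} for every $h>0$. If $c\ge1+\sqrt2$, they also satisfy \eqref{eq:mse}.
\item Let $x^*$ be uniform on the unit sphere. Any randomized adaptive algorithm making $K^{O(1)}e^{\rho K}$ queries outputs a point within $1/2$ of $x^*$ with probability $e^{-\Omega(K)}$. This holds even if it knows $U$ and each query also returns all derivatives of $\hat m$.
\end{enumerate}
\end{proposition}

The three propositions give our main result.

\begin{theorem}[Exact Cost of Projection]\label{thm:main}
Fix $c>1$, $a>1$, $\rho\ge0$ and $\delta\in(0,1/2]$. Consider instances satisfying Assumptions~\ref{ass:data} and~\ref{ass:score}.
\begin{enumerate}
\item \textbf{Above the curve:} If $\Phi(c,a,\rho)>0$ and $h\le h_0(c,a,\rho,\delta)$, an algorithm with $K^{O(1)}e^{\rho K}$ queries returns a $(c,\delta)$-projection with probability $1-o(1)$, on every instance and in every dimension.
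\item \textbf{Below the curve:} If $\Phi(c,a,\rho)<0$ and $D/K\to\infty$, then for every $h>0$, every algorithm with $K^{O(1)}e^{\rho K}$ queries succeeds with probability $e^{-\Omega(K)}$ on some instance, even with access to derivatives.
\end{enumerate}
If \eqref{eq:mse} replaces Assumption~\ref{ass:score}, part 1 holds for all $c>1$ and part 2 holds for all $c\ge1+\sqrt2$.
\end{theorem}

The optimal exponent is therefore
\[
\rho^*(c,a)=\left(\frac{\big(2c-(c^2-1)\sqrt{a-1}\big)_+}{c^2+1}\right)^{2}.
\]
For $c=2$ it falls from $16/25$ as $a\downarrow1$ to $0$ at $a=25/9$.

Here is an informal account of the curve. Query at noise level $\sigma=1/(z\sqrt{2K})$. Among $e^{\tau^2K}$ noise draws, one has component $\tau\sqrt{2K}$ toward the nearest point. That point then outweighs $e^K$ random points at distance $c$ if $2z\tau-z^2>2zc-z^2c^2$. The query lies in a region of probability about $e^{-K(1+(z-\tau)^2)}$, so the network must be right there if $z-\tau<\sqrt{a-1}$. Eliminating $z$ gives $\Phi(c,a,\tau^2)>0$.

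\begin{remark}[Scope]
The bounds are worst-case, and the polynomial factors are far from practical. We do not determine the mean squared version for $c<1+\sqrt2$. For $a<1$ no number of queries suffices (Appendix~\ref{app:lower}).
\end{remark}

\section{From Projection to MAP Estimation and Sampling}

Setting $\rho=0$ identifies the best fidelity available to an efficient method. The corollaries below are in the setting of Theorem~\ref{thm:main}, under Assumption~\ref{ass:score}.

\begin{corollary}[Polynomial Threshold]\label{cor:poly}
Let $c^*(a)=\big((\sqrt a+1)/(\sqrt a-1)\big)^{1/2}$. For $c>c^*(a)$, $K^{O(1)}$ queries suffice. For $c<c^*(a)$, $e^{\Omega(K)}$ queries are necessary.
\end{corollary}

SGPP aims at the mode, on $\M$, of the posterior proportional to $e^{-\|u-\xref\|^2/2\sigma_p^2}\,p(du)$, and at samples from this posterior. Neither goal is efficiently attainable at any fixed accuracy exponent.

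\begin{corollary}[MAP and Posterior Sampling]\label{cor:map}
Fix $a>1$ and $\rho<1$. No algorithm with $e^{\rho K}$ queries comes within $1/2$ of the constrained MAP with probability $1/2$ on every instance, whatever the value of $\sigma_p$. For $\sigma_p\le1/K$, no such algorithm has an output that can be coupled to lie within $1/2$ of a posterior sample with probability $1/2$.
\end{corollary}

With an exact score this posterior is sampled by starting the reverse SDE from $\xref$ at noise level $\sigma_p$. The obstruction thus comes from score error. It persists when the nearest-point map is smooth around the reference.

\begin{corollary}[Hardness Inside the Tube]\label{cor:tube}
Fix $d\ge1$ and $c\ge\sqrt3$. Part 2 of Theorem~\ref{thm:main} still holds when $p$ must be uniform on a smooth compact $d$-dimensional manifold, possibly disconnected, whose reach exceeds $d(\xref,\M)$.
\end{corollary}

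\section{Connection to RF-Inversion and SDEdit}\label{sec:rf}

\citet{sgpp} identify the controller of RF-Inversion with the limit $\sigma_p\to0$ of proximal guidance. At full strength this controller is the ODE
\[
\frac{dX_t}{dt}=\frac{X_t-\xref}{t}.
\]
It conserves $(X_t-\xref)/t$, which in our coordinates is $\theta/\sqrt\gamma$. Step 3 of a trial is its exact solution. A trial is therefore ordinary sampling, with the controller switched fully on during one interval.

If the interval begins at $t=1$, the trial adds noise to the reference and then denoises, which is SDEdit \citep{sdedit}. The informal calculation above describes this case. It ignores distant data points that are correlated with the nearest one. Such points profit from the same lucky noise and can continue to dominate the posterior. A later start deals with them. Whenever they dominate, they also raise the density of the first, unguided leg at that noise vector, so the algorithm draws it more often. Lemma~\ref{lem:dom} shows that this gain pays for the extra luck needed to overcome them.

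\appendix

\section{Related Works}

\textbf{Scores as Projections and Proximal Maps.}
\citet{permenter} model the denoiser as a projection with bounded relative error. \citet{kharitenko} and \citet{zhang} show that the exact denoiser approximates the projection on a tube and use this for optimization. \citet{pesme} compute the proximal map of a log-concave prior from exact scores. \citet{vert} observe that this iteration fails with learned scores, and respond by keeping queries close to the training distribution. Theorem~\ref{thm:main} quantifies the most that any such strategy can guarantee.

\textbf{Lower Bounds for Diffusion Models.}
\citet{intractable} and \citet{moitra} prove conditional hardness results for anisotropic measurements and rewards. \citet{moitra} assume exact scores and leave the effect of errors open. Our problem is isotropic and is easy with exact scores. The closest argument to our lower bound is that of \citet{xun}, who prove a polynomial bound for unconditional sampling. We take from them the device of interpolating the oracle to a null denoiser wherever the signal is either averaged out or off-distribution. We use it to hide a single point from every noise level, which gives an exponential bound with a sharp exponent.

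\textbf{Near Neighbor Search.}
With $a-1$ read as the exponent of extra space, $\Phi=0$ is the known time--space curve of data-independent Gaussian filters for Euclidean near neighbor search \citep{christiani,alrw}. The informal Gaussian tail calculation after Theorem~\ref{thm:main} parallels theirs. Neither half of our theorem follows from that work. A data structure can list a bucket and check its entries, whereas a denoiser returns one average that may be false. Also, data-dependent structures beat this curve \citep{alrw}, while for denoiser queries it is optimal among all algorithms.

\textbf{Ingredients of the Algorithm.}
The controller is due to \citet{rout}. Restricting guidance to an interval is established practice \citep{interval}. The statistic \eqref{eq:elbo} is the diffusion term of the usual variational bound \citep{kingma}. Our contribution is the proof that this combination is optimal.

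\section{Background on Resolution and Discretization}

\subsection{Cells and Decoding}

Take $h\le1$. Let $S=\{u_i\}\subseteq\M$ be a maximal set with pairwise distances greater than $2h$. Let $V_i$ be its Voronoi cells in $\M$, with ties broken by index. Then $\M\cap B(u_i,h)\subseteq V_i\subseteq B(u_i,2h)$. Hence
\[
p_i:=p(V_i)\ge e^{-K},\qquad|S|\le e^K,\qquad\operatorname{diam}V_i\le4h .
\]

\begin{lemma}\label{lem:decode}
(a) Let $|S'|\le2e^K$, let $\pi$ be a nearest-point map onto $S'$, and let $d(v,S')\le2h$. Then $\|\pi(v+\sigma Z)-v\|\le6h+C\sigma\sqrt K$, except with probability $2e^{-aK}$.

(b) For $\theta_\Gamma=\Gamma X_0+W_\Gamma$ we have $\|m_\Gamma(\theta_\Gamma)-X_0\|\le Ch$, except with probability $K^{O(1)}e^{-aK}$.
\end{lemma}

\begin{proof}
(a) Take $u_0\in S'$ within $2h$ of $v$. By a union bound, except with probability $2e^{-aK}$, all $u\in S'$ satisfy $\ip Z{u-u_0}\le\sqrt{2(a+1)K}\,\|u-u_0\|$. For $u=\pi(v+\sigma Z)$, minimality gives
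\[
\|u-u_0\|^2\le2\ip{v+\sigma Z-u_0}{u-u_0}\le2\big(2h+\sigma\sqrt{2(a+1)K}\big)\|u-u_0\| ,
\]
and the claim follows.

(b) Put $x=\theta_\Gamma/\Gamma$, so that $\sigma\sqrt K\le h$, and apply (a) with $S'=S$. The posterior probability $q(x)$ that $\|\pi(x)-X_0\|>Ch$ has mean at most $2e^{-aK}$. Also $\|m_\Gamma(\theta_\Gamma)-\pi(x)\|\le Ch+2Lq(x)$. By Markov's inequality, $2Lq(x)\le h$ except with probability $4Le^{-aK}/h$.
\end{proof}

\subsection{Exact and Euler Runs}

A \emph{run} is either a trial with $(k,l)$ fixed, or an unguided path from time $0$ to a grid time at most $\Gamma$. Let $\hat P$ be its law, interpolated in continuous time with the drift frozen on each step. Let $P$ be the law of the \emph{exact run}, in which \eqref{eq:sde} replaces the Euler steps. Call a path \emph{regular} if:
\begin{itemize}
\item[(R1)] $\|\hat m_\gamma(\theta_\gamma)-m_\gamma(\theta_\gamma)\|\le1/K$ at every positive grid time of each leg, endpoints included;
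\item[(R2)] $\|m_\gamma(\theta_\gamma)-m_{j\Delta}(\theta_{j\Delta})\|<1/K$ throughout every step $[j\Delta,(j+1)\Delta]$.
\end{itemize}
Up to the first violation, the Euler and exact drifts differ by at most $2/K$, except on the first step, where they differ by at most $L$. The integral of their squared difference up to that time is thus at most
\begin{equation}\label{eq:B}
B:=4\Gamma/K^2+L^2\Delta=O(1/K).
\end{equation}

\begin{lemma}\label{lem:sim}
(a) An unguided exact run is irregular with probability at most $K^{O(1)}e^{-aK}$.

(b) There is a constant $C_h$ such that, for every run and every event $E$ consisting of regular paths,
\[
P(E)\le C_h\,\hat P(E)^{1-1/K},\qquad\hat P(E^c)\le C_h\,P(E^c)^{1-1/K}.
\]
\end{lemma}

\begin{proof}
(a) By Assumption~\ref{ass:score}, (R1) fails with probability at most $ne^{-aK}$. For (R2), let $M_s$ be the increment of $m_\gamma(\theta_\gamma)$ over the first $s$ units of a step. We have $\|\Sigma_\gamma\|_F\le\operatorname{tr}\Sigma_\gamma\le L^2$, and the Hessian of $\cosh(b\|x\|)$ is at most $b^2\cosh(b\|x\|)I$. So $e^{-b^2L^4s/2}\cosh(b\|M_s\|)$ is a supermartingale. Optimizing over $b$ in the maximal inequality gives
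\[
P\Big(\sup_{s\le\Delta}\|M_s\|\ge1/K\Big)\le2\exp\big(-1/(2K^2L^4\Delta)\big)\le2e^{-K^4/2}.
\]
Now sum over the at most $n=K^{O(1)}$ steps.

(b) Let $\tilde P$ use the Euler drift until the first violation and the exact drift afterwards. Then $\tilde P(E)=\hat P(E)$. By \eqref{eq:B} and Girsanov's theorem, both $\E_P(d\tilde P/dP)^K$ and $\E_{\tilde P}(dP/d\tilde P)^K$ are at most $e^{K^2B/2}$. H\"older's inequality gives both claims, because $e^{KB/2}$ is bounded.
\end{proof}

\section{Proof of Proposition~\ref{prop:trial}}

\paragraph{Scaled Coordinates.}
Write $\gamma=2Kz^2$ and $\omega=\theta/\sqrt{2K\gamma}$. The grid times correspond to the levels $z_j=\sqrt{j\Delta/2K}$. Let $\zeta$ have law $\phi=\N(0,I/2K)$. At level $z$ the unguided exact process has $\omega=zX_0+\zeta$. Its law is $F_z\phi$, where
\[
F_z(\omega)=\int\exp\big(K[2z\ip\omega u-z^2\|u\|^2]\big)\,p(du).
\]
The posterior of $X_0$ is the normalized integrand. Step 3 changes the level and keeps $\omega$ fixed. So an exact trial draws $\omega\sim F_{z_k}\phi$ and then continues as the unguided process would from $\omega$ at level $z_l$.

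\paragraph{Parameters.}
Since $\Phi(c,a,1)>0$, we may assume $\rho\le1$. Choose $c_0\in(1,c)$, $s\in(0,\sqrt{a-1})$ and $\kappa>0$ so that the function
\[
\lambda(\tau)=\frac{(c_0^2+1)\tau+(c_0^2-1)s}{2c_0}
\]
satisfies $\lambda(\sqrt\rho)^2>1+3\kappa$. Moving $s$ by $o(1)$, we make it a grid level. The slope of $\lambda$ exceeds $1$, so $\lambda(\tau)^2-\tau^2$ increases to infinity on $[0,\infty)$. Hence
\begin{equation}\label{eq:lambda}
\lambda(\tau)^2-1-\kappa\ge\tau^2-\rho+2\kappa\qquad\text{for }\tau\ge\sqrt\rho .
\end{equation}
There is also a constant $T\ge2$ with $\lambda(\tau)^2-1-\kappa\ge\tau^2+1$ for $\tau\ge T-1$. Take $h\le1/(2(T+s))$, so that $T+s<z_n$. Let $\mathcal T=\{z_j-s\}\cap[0,T]$. This set contains $0$, has at most $n$ elements, and has gaps at most $\Delta/(4Ks)$.

Let $x^*\in\M$ be a point of norm $1$. To each $\tau\in\mathcal T$ we associate
\[
\omega=\zeta+\tau x^*,\qquad z=s+\tau,\qquad\beta=\beta(\tau)=\text{the largest grid level at most }\lambda(\tau)/c_0 .
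\]
Then $\beta=\lambda(\tau)/c_0-o(1)$ is bounded away from $0$, and direct calculation gives
\begin{equation}\label{eq:alg}
z-\beta\ge s/2,\qquad 2c_0\lambda(\tau)=2\tau+(c_0^2-1)z .
\end{equation}
Let $F_z^{\rm far}$ be the part of the integral $F_z$ over $\|u\|>c_0$.

\begin{lemma}\label{lem:dom}
For small $h$ there is an event $\mathcal G$ for $\zeta$, of probability $1/2-o(1)$, on which $\ip\zeta{x^*}\le0$, $|\ip\zeta{\E X_0}|\le L$, and for all $\tau\in\mathcal T$,
\begin{align}
F_z(\omega)&\ge\exp\big(K[-1+2z\tau-z^2-Ch]\big),\label{eq:near}\\
F_z^{\rm far}(\omega)&\le F_\beta(\omega)^{z/\beta}\exp\big(K[z/\beta-1-z(z-\beta)c_0^2+Ch]\big).\label{eq:far}
\end{align}
\end{lemma}

\begin{proof}
Write $\E_i$ for the average over $u\sim p(\cdot\mid V_i)$, and put $\bar u_i=\E_iu$. Let $\bar u$ be the mean of $p(\cdot\mid B(x^*,h))$. Define
\[
Y_i=\E_i\exp\big((2K/h)\ip\zeta{u-\bar u_i}\big).
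\]
Since $\|u-\bar u_i\|\le4h$, we have $\E_\zeta Y_i\le e^{16K}$. So $\max_iY_i\le e^{18K}$ except with probability $e^{-K}$. Let $\mathcal G$ be the event that this bound holds, together with $\ip\zeta{x^*}\le0$, $|\ip\zeta{\bar u}|\le h$ and $|\ip\zeta{\E X_0}|\le L$. Its probability is $1/2-o(1)$.

For \eqref{eq:near}, restrict the integral to $B(x^*,h)$, which has mass at least $e^{-K}$. Apply Jensen's inequality, using $\ip{x^*}{\bar u}\ge1-h$ and $\|u\|\le1+h$.

For \eqref{eq:far}, let $\psi(u)=2\ip\omega u-\beta\|u\|^2$ and $\psi_i=\E_i\psi$. Every $u\in\M$ has $\|u\|\ge1$, and cells have diameter at most $4h$. Thus for $u\in V_i$,
\[
\psi(u)\le\psi_i+2\ip\zeta{u-\bar u_i}+Ch\|u\|^2 .
\]
Take $h$ so small that $Ch<s/2\le z-\beta$. If also $\|u\|>c_0$, then
\[
2z\ip\omega u-z^2\|u\|^2=z\psi(u)-z(z-\beta)\|u\|^2\le z\psi_i+2z\ip\zeta{u-\bar u_i}-z(z-\beta)c_0^2+Ch .
\]
Since $zh\le1$, Jensen's inequality gives $\E_ie^{2Kz\ip\zeta{u-\bar u_i}}\le Y_i^{zh}\le e^{ChK}$. Therefore
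\[
F_z^{\rm far}(\omega)\le e^{K[-z(z-\beta)c_0^2+Ch]}\sum_ip_ie^{Kz\psi_i}.
\]
Finally, $p_i\ge e^{-K}$ and $z/\beta\ge1$ give
\[
\sum_ip_ie^{Kz\psi_i}=\sum_ip_i^{1-z/\beta}\big(p_ie^{K\beta\psi_i}\big)^{z/\beta}
\le e^{K(z/\beta-1)}\Big(\sum_ip_ie^{K\beta\psi_i}\Big)^{z/\beta}.
\]
By Jensen's inequality in each cell, the last sum is at most $\int e^{K\beta\psi}dp=F_\beta(\omega)$.
\end{proof}

\paragraph{The First Quiet Shift.}
Given $\zeta$, call $\tau\in\mathcal T$ \emph{quiet} if
\[
F_{\beta(\tau)}(\zeta+\tau x^*)\le\exp\big(K[\lambda(\tau)^2-1-\kappa]\big).
\]
For a quiet $\tau$ on $\mathcal G$, \eqref{eq:far} and \eqref{eq:alg} give
\begin{align*}
K^{-1}\log F_z^{\rm far}(\omega)&\le\frac z\beta(\lambda^2-\kappa)-1-z^2c_0^2+z\beta c_0^2+Ch\\
&\le2zc_0\lambda-z^2c_0^2-1-\kappa+Ch=-1+2z\tau-z^2-\kappa+Ch .
\end{align*}
Comparing with \eqref{eq:near}, for small $h$,
\begin{equation}\label{eq:post}
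F_z^{\rm far}(\omega)/F_z(\omega)\le e^{-\kappa K/2}.
\end{equation}

The law of $\zeta+\tau x^*$ has density $\exp(K[\tau^2+2\tau\ip\zeta{x^*}])$ with respect to $\phi$. On $\mathcal G$ this is at most $e^{K\tau^2}$. Since $\int F_\beta\,d\phi=1$, we get $\E[\mathbf 1_{\mathcal G}F_\beta(\zeta+\tau x^*)]\le e^{K\tau^2}$. By Markov's inequality and the choice of $T$, the largest element of $\mathcal T$ is quiet on $\mathcal G$, except with probability $e^{-K}$.

Consequently there is a deterministic $\tau\in\mathcal T$ for which the event
\[
\mathcal G_\tau=\mathcal G\cap\{\tau\text{ is the smallest quiet element}\}
\]
has probability at least $1/(3n)$. Fix this $\tau$ and its level $z=s+\tau$. Define the measure $\nu(\cdot)=\Pr(\mathcal G_\tau,\ \zeta+\tau x^*\in\cdot)$. It has mass at least $1/(3n)$, and $\nu\le e^{K\tau^2}\phi$.

\paragraph{The First Leg Reaches $\nu$.}
We claim that some grid level $0<\beta_0\le z$ satisfies $F_{\beta_0}(\omega)\ge\frac12e^{K(\tau^2-\rho)}$ on $\mathcal G_\tau$.

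If $\tau\le\sqrt\rho$, take $\beta_0=z_1$. Jensen's inequality gives
\[
\log F_{z_1}(\omega)\ge-\sqrt{2K\Delta}\,(1+T)L-\Delta L^2/2=-o(1).
\]
If $\tau>\sqrt\rho$, its predecessor $\tau'\in\mathcal T$ is not quiet. Take $\beta_0=\beta(\tau')$. Replacing the shift $\tau'$ by $\tau$ changes $\log F_{\beta_0}$ by at most $2K\beta_0L(\tau-\tau')=o(1)$. Also $\lambda(\tau')^2=\lambda(\tau)^2-o(1)$. The claim now follows from \eqref{eq:lambda}.

In both cases,
\begin{equation}\label{eq:reach}
F_{\beta_0}\phi\ \ge\ \tfrac12e^{-\rho K}\,\nu .
\end{equation}

\paragraph{The Second Leg Is Reliable from $\nu$.}
By \eqref{eq:near} and $z-\tau=s$,
\begin{equation}\label{eq:trust}
\nu\ \le\ e^{K(1+s^2+Ch)}\,F_z\phi .
\end{equation}
Realize the exact second leg from $\omega$ by drawing $X_0$ from the posterior and then using the constant drift $X_0$. Let $f(\omega)$ be the probability that this leg is irregular or ends with $\|m_\Gamma(\theta_\Gamma)-X_0\|>Ch$. By Lemmas~\ref{lem:decode}(b) and~\ref{lem:sim}(a), $\int fF_z\,d\phi\le K^{O(1)}e^{-aK}$. Since $1+s^2<a$, \eqref{eq:trust} gives $\int f\,d\nu=e^{-\Omega(K)}$ for small $h$. By \eqref{eq:post}, for $\nu$-almost every $\omega$ we have $\|X_0\|\le c_0$ except with probability $e^{-\kappa K/2}$.

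\paragraph{Conclusion.}
Consider the exact trial with $(z_k,z_l)=(\beta_0,z)$. Let $E$ be the event that it is regular and that $\hat m_\Gamma(\theta_\Gamma)$ lies within $C_0h$ of $\M\cap B(0,c_0)$, for a large enough constant $C_0$. Use \eqref{eq:reach} and the preceding paragraph, and apply Lemma~\ref{lem:sim}(a) to the first leg:
\[
P(E)\ge\tfrac12e^{-\rho K}\Big(\frac1{3n}-e^{-\Omega(K)}\Big)-K^{O(1)}e^{-aK}\ge K^{-O(1)}e^{-\rho K}.
\]
The last step uses $\rho\le1<a$. By Lemma~\ref{lem:sim}(b), also $\hat P(E)\ge K^{-O(1)}e^{-\rho K}$. The trial chooses this pair $(k,l)$ with probability at least $n^{-2}$. \qed

\section{Proof of Proposition~\ref{prop:cert}}

Let $\Gamma'=n'\Delta=K/h+o(1)$. Let $P$ and $\hat P$ be the laws of the unguided runs on $[0,\Gamma']$, and let $Q$ be the law of $(\gamma x+W_\gamma)_{\gamma\le\Gamma'}$. By Girsanov's theorem,
\[
\mathcal E(x)=\KL(Q\,\|\,\hat P),\qquad\KL(Q\,\|\,P)=\frac12\E_Q\int_0^{\Gamma'}\|m_\gamma(\theta_\gamma)-x\|^2d\gamma .
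\]

\paragraph{Points Near the Data.}
Let $u\in\M$ be within $C_0h$ of $x$, and let $\bar v$ be the mean of $p(\cdot\mid B(u,h))$. Under $Q$, Jensen's inequality on this ball gives
\[
\frac{dP}{dQ}=\int e^{\ip{v-x}{W_{\Gamma'}}-\Gamma'\|v-x\|^2/2}\,p(dv)\ge\exp\big(-K-ChK+\ip{\bar v-x}{W_{\Gamma'}}\big).
\]
Hence $\KL(Q\|P)\le(1+Ch)K$. The Gaussian term has variance at most $ChK$, so it exceeds $-hK$ except with probability $e^{-\Omega(K)}$. For small $h$, Lemma~\ref{lem:sim}(a) then gives
\[
Q(\text{irregular})\le e^{-\Omega(K)}+e^{(1+Ch)K}K^{O(1)}e^{-aK}=e^{-\Omega(K)}.
\]
By \eqref{eq:B}, the squared $L^2(Q\otimes d\gamma)$ distance between the Euler and exact drifts is at most $B+4L^2\Gamma'e^{-\Omega(K)}=o(1)$. The triangle inequality gives $\sqrt{2\mathcal E(x)}\le\sqrt{2\KL(Q\|P)}+o(1)$, which proves the first implication.

\paragraph{Points Far from the Data.}
Let $\pi$ be a nearest-point map onto $S\cup\{x\}$, and let $H=\{\pi(\theta_{\Gamma'}/\Gamma')=x\}$. At time $\Gamma'$ we have $\sigma\sqrt K\le\sqrt h$. Suppose $d(x,\M)>C\sqrt h$. Lemma~\ref{lem:decode}(a), applied with $v=x$ and with $v=X_0$, gives
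\[
Q(H)\ge1-2e^{-aK},\qquad P(H)\le2e^{-aK}.
\]
Apply Lemma~\ref{lem:sim} to $E=\{\text{regular}\}\setminus H$. This yields $\hat P(H)\le\hat P(E^c)\le K^{O(1)}e^{-aK}$. By data processing,
\[
\mathcal E(x)\ge Q(H)\log\frac1{\hat P(H)}-\log2\ge(a-o(1))K .\tag*{\qed}
\]

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Since $\Phi(c,a,\rho)<0$, we can choose $R>c$, $\tau>\tau_0>\sqrt\rho$ and $s>\sqrt{a-1}$ with
\begin{equation}\label{eq:line}
(R^2+1)\tau+(R^2-1)s=2R .
\end{equation}
In particular $\tau<1$. We may assume $D\le\lceil K^2\rceil$. Otherwise place the construction in the first $\lceil K^2\rceil$ coordinates, so that all denoisers ignore the others. Put $\ell=\sqrt{D/2K}$, which tends to infinity. We use the standard cap bound $\Pr(\ip vX\ge\epsilon)\le e^{-D\epsilon^2/2}$, for a unit vector $v$ and $X$ uniform on the unit sphere.

\begin{lemma}\label{lem:cloud}
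There is a set $U$ of $N=\lfloor e^K\rfloor-1$ points of norm $R$, with pairwise inner products $o(1)$, such that uniformly over unit vectors $v$ and $\alpha\in[0,1]$,
\[
\#\{u\in U:\ \ell\ip vu\ge R\alpha-o(1)\}\ \ge\ e^{K(1-\alpha^2-o(1))}.
\]
\end{lemma}

\begin{proof}
Draw the points independently and uniformly. By the cap bound, with probability $1-o(1)$ all pairwise inner products are at most $2R^2/\ell$ in absolute value.

The variable $\ip vu/R$ has density of order $\sqrt D(1-x^2)^{(D-3)/2}$. Integrating over $[\alpha/\ell,\alpha/\ell+D^{-1/2}]$ shows that $\Pr(\ell\ip vu\ge R\alpha)\ge e^{-K(\alpha^2+\epsilon)}$, where $\epsilon=o(1)$ does not depend on $\alpha$. We may take $\epsilon\ge K^{-1/2}$.

If $\alpha^2\le1-2\epsilon$, the number of points in this cap has mean at least $e^{\sqrt K}/2$. By Chernoff's bound it is at least half its mean, except with probability $\exp(-e^{\sqrt K}/16)$. Take a union bound over the multiples $\alpha$ of $1/K$ in this range, and over a $(1/D)$-net of at most $(3D)^D$ directions. Rounding a general $\alpha$ down to these values, and $v$ to the net, costs $o(1)$ in the threshold.
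\end{proof}

\paragraph{The Oracle.}
Let $p$ be uniform on $U\cup\{x^*\}$. It satisfies Assumption~\ref{ass:data}. Let $m^U$ be the denoiser of the uniform law on $U$. For a query $(x,\sigma)$ put $z=1/(\sigma\sqrt{2K})$ and $\omega=zx$. Define
\[
\mathcal C=\{\|\omega\|\ge1,\ \ell\ip\omega{x^*}\ge\tau\|\omega\|\},\qquad
\mathcal C_0=\{\|\omega\|\ge\tfrac12,\ \ell\ip\omega{x^*}\ge\tau_0\|\omega\|\}.
\]
Take a smooth $\chi:\R^D\to[0,1]$ that equals $1$ on $\mathcal C$ and vanishes outside $\mathcal C_0$. Set
\[
\hat m=m^U+\chi(\omega)\,(m-m^U).
\]
Let $w$ be the posterior weight of $x^*$. Then $m-m^U=w(x^*-m^U)$, so
\begin{equation}\label{eq:err}
\mathrm{err}:=\|\hat m-m\|\le(R+1)\,w\,\mathbf 1\{\omega\notin\mathcal C\}.
\end{equation}
Let $P_*$ be the law of $\omega=zx^*+\zeta$, with $\zeta\sim\N(0,I/2K)$. Bayes' rule gives, for $g\ge0$,
\begin{equation}\label{eq:bayes}
\E_{p_\sigma}[w\,g]=\E_*[g]/(N+1).
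\end{equation}

\paragraph{The Weight of the Hidden Point.}
Let $\zeta_\perp$ be the component of $\zeta$ orthogonal to $x^*$. Let $\mathcal A$ be the event that $\|\zeta\|$ and $\|\zeta_\perp\|$ both lie within $\sqrt\ell$ of $\ell$. Gaussian concentration gives $P_*(\mathcal A^c)\le4e^{-K\ell/2}$, which is smaller than any fixed power of $e^{-K}$.

On $\mathcal A$ we have $1\le\|\omega\|\le|\ip\omega{x^*}|+\ell+\sqrt\ell$. So $\omega\notin\mathcal C$ forces $\ip\omega{x^*}\le\tau+o(1)$. Since $\ip\omega{x^*}\sim\N(z,1/2K)$, uniformly in $z>0$,
\begin{equation}\label{eq:miss}
P_*(\mathcal A,\ \omega\notin\mathcal C)\le\exp\big(-K(z-\tau-o(1))_+^2\big).
\end{equation}

Now let $z\le\tau+s$. On $\mathcal A$ we have $\|\omega\|=(1+o(1))\ell$. Lemma~\ref{lem:cloud} with $v=\omega/\|\omega\|$ and $\alpha=\min(zR,1)$ gives
\[
\sum_{u\in U}e^{K[2z\ip\omega u-z^2R^2]}\ge e^{K[1-(zR-1)_+^2-o(1)]}.
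\]
If also $\omega\notin\mathcal C$, the corresponding term for $x^*$ is at most $e^{K[2z\tau-z^2+o(1)]}$. Thus on $\mathcal A\cap\{\omega\notin\mathcal C\}$,
\begin{equation}\label{eq:mask}
w\le e^{-K(M(z)-o(1))},\qquad M(z)=1-(zR-1)_+^2-2z\tau+z^2 .
\end{equation}
Completing the square in the first case, and using \eqref{eq:line} in the second,
\begin{equation}\label{eq:M}
M(z)\ge1-\tau^2\quad(z\le1/R),\qquad M(z)=z(R^2-1)(\tau+s-z)\quad(z\ge1/R).
\end{equation}

\paragraph{Quantile Accuracy.}
Fix $s'\in(\sqrt{a-1},s)$. For $z\le\tau+s'$, \eqref{eq:M} bounds $M(z)$ below by a positive constant, so $\mathrm{err}\le1/K$ on $\mathcal A$. For $z\ge\tau+s'$, use \eqref{eq:miss}. In both cases $P_*(\mathrm{err}>1/K)\le e^{-K(s'^2-o(1))}$. By \eqref{eq:err} and \eqref{eq:bayes},
\[
p_\sigma(\mathrm{err}>1/K)\le(R+1)K\,\E_{p_\sigma}\big[w\,\mathbf 1\{\mathrm{err}>1/K\}\big]\le e^{-K(1+s'^2-o(1))}\le e^{-aK}.
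\]

\paragraph{Mean Squared Accuracy.}
Suppose $c\ge1+\sqrt2$, so that $R^2-1\ge2R$. We claim that
\begin{equation}\label{eq:l2}
(z-\tau)_+^2+M(z)\ge s^2\qquad\text{for }0<z\le\tau+s .
\end{equation}
The line \eqref{eq:line} meets the axes at $2R/(R^2+1)$ and $2R/(R^2-1)$, both at most $1$. By convexity, $\tau^2+s^2\le1$. With \eqref{eq:M}, this proves the claim for $z\le1/R$. For $z\ge1/R$,
\[
M(z)\ge2(\tau+s-z)\ge2s(\tau+s-z)\ge s^2-(z-\tau)_+^2 ,
\]
which completes the proof of \eqref{eq:l2}.

For $z\le\tau+s$ combine \eqref{eq:miss}, \eqref{eq:mask} and \eqref{eq:l2}. For larger $z$ use \eqref{eq:miss} and $w\le1$. In both cases $\E_*[w\mathbf 1\{\omega\notin\mathcal C\}]\le e^{-K(s^2-o(1))}$. Hence
\[
\E_{p_\sigma}[\mathrm{err}^2]\le\frac{(R+1)^2}{N+1}\,\E_*\big[w\,\mathbf 1\{\omega\notin\mathcal C\}\big]\le e^{-K(1+s^2-o(1))}\le e^{-aK}.
\]

\paragraph{The Query Bound.}
Fix the random seed of an algorithm with $q$ queries, and run it with the oracle $m^U$. Its queries and its output do not depend on $x^*$. By the cap bound, each query lies in $\mathcal C_0$ with probability at most $e^{-D\tau_0^2/2\ell^2}=e^{-K\tau_0^2}$ over $x^*$.

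Outside the closed set $\mathcal C_0$, the functions $\hat m$ and $m^U$ agree on a neighborhood of the query, so all their derivatives agree. If no query lies in $\mathcal C_0$, the run with $\hat m$ is therefore identical to the run with $m^U$. A fixed output is within $1/2$ of $x^*$ only if their angle is at most $\pi/6$, which has probability at most $e^{-3D/8}$. The success probability is thus at most
\[
q\,e^{-K\tau_0^2}+e^{-3D/8}=e^{-\Omega(K)}\qquad\text{for }q=K^{O(1)}e^{\rho K}.\tag*{\qed}
\]

For $a<1$ one can take $\hat m=m^U$. By \eqref{eq:bayes}, its error exceeds $1/K$ with probability at most $(R+1)K/(N+1)\le e^{-aK}$. This oracle carries no information about $x^*$, so no number of queries suffices.

\section{Proof of Theorem~\ref{thm:main} and Its Corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part 1, run $K^{O(1)}e^{\rho K}$ independent trials. By Proposition~\ref{prop:trial}, with probability $1-o(1)$ some candidate lies within $C_0h$ of $\M\cap B(0,c_0)$.

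Estimate $\mathcal E$ at each candidate by averaging independent copies of the sum in \eqref{eq:elbo}. Each copy costs at most $n'$ queries and lies in $[0,2\Gamma'L^2]$. By Hoeffding's inequality, $K^{O(1)}$ copies give error at most $1$ except with probability $e^{-K^2}$. So with probability $1-o(1)$ all estimates are this accurate.

Accept a candidate if its estimate is at most $(1+a)K/2$, and return the accepted candidate $\hat x$ of least norm. For small $h$, Proposition~\ref{prop:cert} shows that the good candidate is accepted, so $\|\hat x\|\le c_0+C_0h$. It also shows that $\hat x$ is within $C\sqrt h$ of some $u\in\M$. Choose $h_0$ so small that, in addition, $C\sqrt{h_0}\le\delta$ and $c_0+C_0h_0+C\sqrt{h_0}\le c$. Then $\hat x$ is a $(c,\delta)$-projection.

Under \eqref{eq:mse}, Markov's inequality gives Assumption~\ref{ass:score} with any $a'<a$ for large $K$. We choose $a'>1$ with $\Phi(c,a',\rho)>0$ and argue as above.

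For part 2, use the instances of Proposition~\ref{prop:lower}. There $\M\cap B(0,c)=\{x^*\}$, so every $(c,\delta)$-projection is within $1/2$ of $x^*$. The success probability averaged over $x^*$ is $e^{-\Omega(K)}$, and so it is this small for some $x^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
The sign of $\Phi(c,a,0)$ is that of $\sqrt a-(c^2+1)/(c^2-1)$, which is the sign of $c-c^*(a)$. If it is negative, then $\Phi(c,a,\rho)<0$ for some $\rho>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:map}]
As $c\downarrow1$, $\Phi(c,a,\rho)\to2\sqrt\rho-2<0$. So Proposition~\ref{prop:lower} applies for some $c>1$. Its prior is uniform, so the MAP is $x^*$ for every $\sigma_p$. For $\sigma_p\le1/K$, the posterior mass of $U$ is at most $e^{K-(R^2-1)K^2/2}=o(1)$. Either task would therefore locate $x^*$ within $1/2$ with probability at least $1/2-o(1)$.
\end{proof}

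\begin{proof}[Proof of Corollary~\ref{cor:tube}]
Carry out the construction of Proposition~\ref{prop:lower} in $D-d-1$ coordinates. Take its product with the uniform law on a $d$-sphere of radius $R$ through the origin in the remaining coordinates. The denoiser factorizes, and we use the exact denoiser for the sphere. This changes neither the error nor the information in a query. The distance from the origin is still $1$, and any $(c,\delta)$-projection still locates $x^*$.

Balls of radius $h$ lose only a constant factor of mass. We absorb it by running the construction with $K-O(1)$ in place of $K$ and a slightly larger $a$.

By the cap bound, $\max_{u\in U}|\ip u{x^*}|\le2R/\ell$ for all but an $e^{-\Omega(K)}$ fraction of the $x^*$, and we keep only those. The points of $U\cup\{x^*\}$ are then separated by at least $\sqrt{1+R^2}-o(1)$. The reach of the product is the smaller of $R$ and half the least separation. It exceeds $1$ because $R>\sqrt3$.
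\end{proof}

\end{document}
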